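# A Short Proof of the Adaptive Rates of Dyadic Decision Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scott and Nowak showed that one penalized dyadic decision tree adapts to the noise near the Bayes boundary, to the dimension of a data manifold, and to the number of relevant features. We give a short, self-contained proof of their error bound and oracle inequality and, for effective dimension greater than two, of their three rates under their mass, box-counting and noise conditions. The classifier and its penalty constants are unchanged. The proof uses one binomial lower tail, Jensen's inequality, and one geometric sum. The restriction on dimension is necessary. In effective dimension two we show that the worst-case rate of this classifier is $(\log n)^{3/2}/\sqrt n$, a factor $\log n$ above the stated rate. Below dimension two, no learning rule attains the stated rates.

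## 1 Introduction

This paper revisits the main result of Scott and Nowak [1], whose full proofs appear in [2]. The result says that a dyadic decision tree, selected with a spatially adaptive penalty, has excess risk of order

$$(\log n/n)^{\kappa/(2\kappa+D-2)}.$$

Here $\kappa\ge1$ is a noise exponent, and the effective dimension $D$ is the ambient dimension, the dimension of a data manifold, or the number of relevant features. The classifier is told neither $\kappa$ nor $D$.

The original argument applies a relative Chernoff bound at each leaf. It also needs two further uniform concentration estimates, which bound the true mass of every cell by its empirical mass and conversely. An oracle tree is then built for each class of distributions. We shorten this in three places.

**One tail bound:** The lower tail for the errors in a leaf already yields the empirical penalty, with its exact constants. The first mass comparison is not needed.

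**Averaging:** The oracle tree is deterministic, so only the mean of its penalty matters. Jensen's inequality replaces the second mass comparison.

**One oracle tree:** We split a cell only when the Bayes classifier is not almost surely constant on it. One calculation then covers noise, manifolds, irrelevant features, and their combination.

The whole argument consists of the proofs of Theorems 1–3 below, and it gives the displayed rate for $D>2$. The statements in [1] also allow $D\le2$, where they are false in general. Section 5.4 proves this and shows that our corrected rates are sharp for $D=2$ and within a factor $\sqrt{\log n}$ of sharp for $D<2$. The upper bounds do not depend on that section.

### 1.1 Notation

Let $(X,Y)\in[0,1]^d\times\{0,1\}$, $d\ge2$, have law $P$ with marginal $P_X$, and let $\hat P_n$ be the empirical measure of $n$ independent copies. A classifier $f$ has risk $R(f)=P(f(X)\ne Y)$ and empirical risk $\hat R_n(f)$. Put $\eta(x)=P(Y=1\mid X=x)$, $G^*=\{\eta>1/2\}$, $f^*=\mathbb I_{G^*}$ and $R^*=R(f^*)$. Conditioning on $X$ gives

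$$R(f)-R^*=\int_{\{f\ne f^*\}}|2\eta-1|\,dP_X. \tag{1}$$

The boundary $\partial G^*$ is taken relative to $[0,1]^d$, and $\lambda$ is Lebesgue measure. We abbreviate $\varepsilon=\log n/n$. Constants implied by $\lesssim$ depend only on $d$ and the parameters of the class of distributions.

### 1.2 Earlier Work

The closest work is [1, 2]. From it we keep the leafwise decomposition of the error, which goes back to Mansour and McAllester [3], and the idea of an oracle tree that is refined near the boundary and counted level by level. Solving a relative Chernoff bound in terms of the empirical frequency is a standard device. So is averaging at a fixed comparator, which is familiar from complexity regularization [4]. Our observation is that these two devices make both mass comparisons unnecessary, with no change to the penalty.

The noise condition of [1] reverses that of Tsybakov [5]. Later oracle inequalities and rates for trees are due to Blanchard et al. [6], Binev et al. [7], and Xu, Ghosh and Tan [8]. They concern other selection rules and other assumptions. We do not revisit the minimax lower bounds of [2], the algorithm that computes the tree, or the remarks on Hölder boundaries in [1, Section 5.4].

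## 2 Dyadic Decision Trees

A *dyadic decision tree* (DDT) is obtained from $[0,1]^d$ by finitely many steps, each of which bisects a current cell along one coordinate. The dividing face goes to the lower half. Each leaf carries a label in $\{0,1\}$. Write $\pi(T)$ for the leaves of $T$ and $j(A)$ for the depth of a cell $A$. Over all trees, there are at most $(2d)^j$ cells of depth $j$.

For $m$ a power of two, $\mathcal P_m$ is the partition into dyadic cubes of side $1/m$, and $\mathcal T_m$ is the set of DDTs with no side shorter than $1/m$.

Let $p_A=P_X(A)$, and let $\hat p_A$ be the fraction of the sample in $A$. Set

$$a_A=\frac{j(A)\log(4d)+\log n}{n},\qquad b_A=a_A+\frac{\log2}{n},\qquad s_A=\max(\hat p_A,a_A).$$

The penalty and the classifier are

$$\Phi_n(T)=\sum_{A\in\pi(T)}\phi_A,\quad \phi_A=\sqrt{8b_As_A},\qquad \hat T_n\in\arg\min_{T\in\mathcal T_M}\ \big[\hat R_n(T)+\Phi_n(T)\big]. \tag{2}$$

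These are exactly the objects of [1], in whose notation $[A]\log2=j(A)\log(4d)$ and $\hat p'_A=4s_A$.

## 3 Error Bounds for Trees

We need one concentration inequality. If a set has probability $q$ and empirical probability $\hat q$, then for $b>0$,

$$\Pr\big(q-\hat q>\sqrt{2bq}\,\big)\le e^{-nb}. \tag{3}$$

This is trivial for $q=0$. Otherwise, $\mathbb E\,e^{tn(q-\hat q)}\le e^{nq(e^{-t}-1+t)}\le e^{nqt^2/2}$ for $t>0$, and Markov's inequality with $t=\sqrt{2b/q}$ gives (3).

**Theorem 1** ([1, Theorem 1]). *For every $P$, with probability at least $1-2/n$,*

$$R(T)\le\hat R_n(T)+\Phi_n(T)\quad\text{for all DDTs }T. \tag{4}$$

*Proof.* If $n\le32$, then $\Phi_n(T)\ge\sqrt{8\log(2n)/n}\,\sum_{A\in\pi(T)}\sqrt{\hat p_A}\ge1$, and there is nothing to prove.

Let $n>32$. Then $s_A\ge\frac89b_A$ for every cell. Indeed, $s_A=1$ at the root, and elsewhere $na_A\ge\log(8n)\ge8\log2$.

Let $\Omega$ be the event that $\delta:=q-\hat q\le\sqrt{2b_Aq}$ for every set $A\times\{y\}$, where $A$ is a cell and $y$ a label. By (3),

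$$\Pr(\Omega^c)\le\sum_A2e^{-nb_A}\le\frac1n\sum_{j\ge0}(2d)^j(4d)^{-j}=\frac2n.$$

On $\Omega$, each of these sets has $\delta\le\phi_A$. Otherwise we would have both $\delta^2>8b_A\hat q$ and $\delta>\frac83b_A$, and hence

$$\delta^2=\tfrac14\delta^2+\tfrac34\delta^2>2b_A\hat q+2b_A\delta=2b_Aq,$$

contrary to the definition of $\Omega$. The error set of $T$ is a disjoint union of sets $A\times\{y\}$, one for each leaf. Summing over them gives (4). ∎

**Theorem 2.** *Let $\Psi_n(T)=\sum_{A\in\pi(T)}\sqrt{8b_A(p_A+a_A)}$. For every $P$,*

$$\mathbb E R(\hat T_n)-R^*\le\min_{T\in\mathcal T_M}\big[R(T)-R^*+\Psi_n(T)\big]+\frac2n. \tag{5}$$

*Proof.* Fix $T\in\mathcal T_M$. By the definition of $\hat T_n$ and because $R\le1$,

$$R(\hat T_n)\le\hat R_n(T)+\Phi_n(T)+\mathbb I_{\{(4)\text{ fails}\}}.$$

Take expectations, and use $\mathbb E\sqrt{s_A}\le\sqrt{\mathbb E s_A}\le\sqrt{p_A+a_A}$. ∎

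This implies [1, Theorem 2], whose estimation term $2\tilde\Phi_n$ is built from $p'_A=\max(4p_A,2a_A)$. Indeed, $p_A+a_A\le p'_A$, so $\Psi_n(T)\le2\sum_A\sqrt{2b_Ap'_A}\le2\tilde\Phi_n(T)$.

## 4 Classes of Distributions

Fix a nonempty set $S$ of coordinates. A *block of level $k$* is a cell with side $2^{-k}$ in the coordinates of $S$ and side $1$ in the others. A block is *mixed* if $f^*$ takes both values on it with positive $P_X$-probability.

Given $D\ge1$, $1\le\kappa<\infty$ and constants $c_0,c_1,c_2$, we impose the following for every $k\ge0$.

**0S** Every block of level $k$ has probability at most $c_02^{-kD}$.

**1S** At most $c_12^{k(D-1)}$ blocks of level $k$ are mixed.

**2S** Some classifier that is constant on each block of level $k$ has excess risk at most $c_22^{-k\kappa}$.

Two observations will connect these conditions with those of [1].

(a) A cell on which $f^*$ is not constant meets $\partial G^*$, because cells are connected.

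(b) Conditions 0S and 1S imply 2S with $\kappa=1$ and $c_2=c_0c_1$. To see this, give each unmixed block its almost sure Bayes label and apply (1).

## 5 Adaptive Rates

**Theorem 3.** *Let $n\ge2$ and $M\ge\sqrt{n/\log n}$. Uniformly over all $S$ and all distributions satisfying 0S, 1S and 2S,*

$$\mathbb E R(\hat T_n)-R^*\lesssim\begin{cases}(\log n/n)^{\kappa/(2\kappa+D-2)},&D>2,\\ (\log n)^{3/2}/\sqrt n,&D=2,\\ (\log n/n)^{1/2},&D<2.\end{cases}$$

*Proof.* Put $\beta=2\kappa+\max(D-2,0)$, and let $m=2^K$ be the largest power of two with $m^\beta\varepsilon\le1$. Since $\beta\ge\max(2,D)$, we have $m\le M$, $K\lesssim\log n$ and $\varepsilon\le m^{-D}$.

Starting from the root, divide every mixed block of level less than $K$ into blocks of the next level, by bisecting along each coordinate of $S$. Give each unmixed leaf its almost sure Bayes label. The remaining leaves have level $K$, and we label them by the classifier that 2S provides at that level. The resulting tree $T^*\in\mathcal T_M$ satisfies, by (1),

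$$R(T^*)-R^*\le c_2m^{-\kappa}.$$

A leaf of level $k\ge1$ lies in a mixed block of level $k-1$. By 1S there are therefore $\lesssim2^{k(D-1)}$ leaves of level $k$. Each has depth at most $dK$, so $a_A\le b_A\lesssim\varepsilon\le2^{-kD}$. Together with 0S this gives

$$\Psi_n(T^*)\lesssim\sum_{k=0}^K2^{k(D-1)}\sqrt{\varepsilon\,2^{-kD}}=\sqrt\varepsilon\,\sum_{k=0}^K2^{k(D-2)/2}.$$

Since $\sqrt\varepsilon\le m^{-\beta/2}$, the right side is $\lesssim m^{-\kappa}$ if $D\ne2$, and at most $(K+1)m^{-\kappa}$ if $D=2$. Now apply Theorem 2 and use $m^{-\kappa}\le2^\kappa\varepsilon^{\kappa/\beta}$. ∎

The choice $M\asymp n/\log n$ of [1] meets the hypothesis for large $n$, and we adopt it in the three corollaries below. Taking $S$ to be the relevant coordinates and $D>2$ the dimension of their support, in the sense of 0S and 1S, gives the combined rate announced in [1, Section 6].

### 5.1 Noise Adaptivity

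The first class in [1] is defined by the following conditions, where $m$ ranges over powers of two.

**0A** $P_X\le c_0\lambda$.

**1B** $\partial G^*$ meets at most $c_1m^{d-1}$ cubes of $\mathcal P_m$.

**2B** A best approximation $T_m\in\mathcal T_m$ to $f^*$ has $R(T_m)-R^*\le c_2m^{-\kappa}$.

In [1], the formal statement of 2B is deferred to [2]. It is described as the reversed Tsybakov inequality $R(T_m)-R^*\lesssim P_X(T_m\ne f^*)^\kappa$. This yields the form above, since 0A and 1B give $P_X(T_m\ne f^*)\lesssim1/m$. We use only that *some* tree in $\mathcal T_m$ has excess risk $\lesssim m^{-\kappa}$, so the rule for selecting $T_m$ does not matter.

**Corollary 1** ([1, Theorem 3] for $d\ge3$). *If $d\ge3$, then uniformly under 0A, 1B and 2B,*

$$\mathbb E R(\hat T_n)-R^*\lesssim(\log n/n)^{\kappa/(2\kappa+d-2)}.$$

*Proof.* Take $S=\{1,\dots,d\}$ and $D=d$. Then 0A gives 0S, 1B and (a) give 1S, and 2B gives 2S. ∎

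### 5.2 Data on a Manifold

The conditions of [1] for a manifold of dimension $d'$ are, for all powers of two $m$:

**0B** Every cube of $\mathcal P_m$ has probability at most $c_0m^{-d'}$.

**1C** $\partial G^*$ meets at most $c_1m^{d'-1}$ cubes of $\mathcal P_m$.

**Corollary 2** ([1, Theorem 4] for $d'>2$). *If $d'>2$, then uniformly under 0B and 1C,*

$$\mathbb E R(\hat T_n)-R^*\lesssim(\log n/n)^{1/d'}.$$

*Proof.* Take $S=\{1,\dots,d\}$, $D=d'$ and $\kappa=1$, and use (a) and (b). ∎

*Remark.* Read literally, 1C is much stronger than 1S when $d'<d$. The projection of $\partial G^*$ onto any hyperplane has volume $O(m^{d'-d})$ for all $m$, hence volume zero. Any two balls in the cube that avoid $\partial G^*$ are then joined by a segment that avoids it, so $f^*$ is constant off $\partial G^*$. Also $P_X(\partial G^*)\le c_0c_1/m\to0$. Theorem 2 with a one-leaf tree now gives the rate $\sqrt\varepsilon$. Thus the literal statement in [1] also holds for $d'=2<d$. Condition 1S avoids this degeneracy by ignoring $f^*$ away from the data.

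### 5.3 Irrelevant Features

We take relevant dimension $d''$ to mean that $\eta$ depends only on a set $S$ of $d''$ coordinates. This is so, for example, when the other features are independent of the pair formed by the features in $S$ and the label. Independence of each single feature from $Y$ is not a workable definition, since a parity label is independent of each of the features that determine it.

**Corollary 3** ([1, Theorem 5] for $d''\ge3$). *If $d''\ge3$, then uniformly over distributions of relevant dimension $d''$ that satisfy 0A and 1B,*

$$\mathbb E R(\hat T_n)-R^*\lesssim(\log n/n)^{1/d''}.$$

*Proof.* Take this $S$, with $D=d''$ and $\kappa=1$. Condition 0A gives 0S. With $m=2^k$, a mixed block of level $k$ consists of $m^{d-d''}$ cubes of $\mathcal P_m$, and $f^*$ is nonconstant on each of them. By (a) and 1B there are at most $c_1m^{d''-1}$ such blocks. This is 1S, and (b) gives 2S. ∎

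### 5.4 Effective Dimension at Most Two

It remains to show that the statements of [1] cannot be proved in the cases left out above.

**Dimension below two.** Here [1] states rates faster than $n^{-1/2}$, which Le Cam's two-point argument rules out. Let $X$ be uniform, $h=1/(2\sqrt n)$ and $\eta_\pm=(1\pm h\sigma)/2$. For the manifold class take $\sigma\equiv1$, so that 0B and 1C hold. For one relevant feature take $\sigma=2\,\mathbb I_{\{x^1>1/2\}}-1$.

The two excess risks of any classifier add up to $h$. The two laws of the sample have Kullback–Leibler divergence $nh\log\frac{1+h}{1-h}\le4nh^2=1$. By Pinsker's inequality their total variation distance is at most $1/\sqrt2$. Hence every learning rule has expected excess risk at least $(1-1/\sqrt2)h/2$ under one of them.

**Dimension two.** Here [1] states the rate $\sqrt{\log n/n}$. However, the extra logarithm in Theorem 3 is really incurred by the classifier.

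**Theorem 4.** *Fix $d\ge2$ and $1\le\kappa<\infty$. For each sufficiently large $n$ there is a distribution of relevant dimension two such that, for every $M$,*

$$\mathbb E R(\hat T_n)-R^*\gtrsim(\log n)^{3/2}/\sqrt n.$$

*With $(c_0,c_1,c_2)=(1,9,1)$, this distribution satisfies 0A, 1B and 2B. It also satisfies 0S, 1S and 2S for $S=\{1,2\}$ and $D=2$.*

This contradicts [1, Theorem 3] for $d=2$, [1, Theorem 4] for $d'=d=2$, and [1, Theorem 5] for $d''=2$.

The example is a thin chain of squares. Let $m=2^K\ge2$, and let $G\subset[0,1]^2$ be the union of the squares $I\times I$ over the dyadic intervals $I$ of length $1/m$. Put $g(x)=\mathbb I_G(x^1,x^2)$. The next lemma says that a tree must pay at each of $K$ scales to find this set.

**Lemma 1.** *Let $W(T)=\sum_{A\in\pi(T)}\sqrt{\lambda(A)}$. Every DDT satisfies*

$$\lambda\{T\ne g\}\ge\frac1m\Big(1-\frac{W(T)}K\Big).$$

*Proof.* First let $d=2$. Call a cell *small* if both sides are at most $1/m$. A small cell lies in $G$ or is disjoint from it. Let $U$ be the set of $t\in[0,1]$ for which $(t,t)$ lies in a small leaf, and let $|U|$ be its length. It suffices to prove

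$$\lambda\{T\ne g\}\ge(1-|U|)/m\qquad\text{and}\qquad W(T)\ge K|U|. \tag{6}$$

Every horizontal or vertical section of $G$ has length $1/m$. So a leaf $A$ that is not small has at most half its area in $G$, and either label errs on an area of at least $\lambda(A\cap G)$.

The rest of $G$ is partitioned by the maximal small nodes of $T$ inside $G$. Each of these is $I\times J$ or $J\times I$, with $|I|=1/m$ and $J\subset I$, and so has area $|J|/m$. The intervals $J$ are disjoint subsets of $U$. Since $\lambda(G)=1/m$, the first inequality in (6) follows.

For the second, call an internal node $I\times J$ *long* if it meets the diagonal and is split along a strictly longer side. Its sides are nested, say $J\subsetneq I$. One child therefore misses the diagonal, and has area $|I||J|/2\ge|I\cap J|^2$. These children are pairwise disjoint, since each misses the diagonal while its parent meets it. By subadditivity of the square root,

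$$W(T)\ge\sum_{I\times J\text{ long}}|I\cap J|=\int_0^1\#\{\text{long nodes containing }(t,t)\}\,dt.$$

On the path to $(t,t)$, the maximum side length is halved at long nodes and unchanged at the others. The integrand is thus at least $K$ on $U$, which proves (6).

For $d>2$, fixing $z=(x^3,\dots,x^d)$ gives a planar DDT $T_z$. Write each leaf of $T$ as $A'\times A''$, with $A'$ planar. Then $\int W(T_z)\,dz=\sum\sqrt{\lambda(A')}\,\lambda(A'')\le W(T)$, so integrating the planar bound over $z$ finishes the proof. ∎

*Proof of Theorem 4.* Let $K$ be the least positive integer with

$$\mu:=2^{-\kappa K}\le K\sqrt\varepsilon/400.$$

For large $n$ this forces $K\gtrsim\log n$. Minimality then gives $2^\kappa\mu>(K-1)\sqrt\varepsilon/400$, so $\mu\gtrsim\sqrt\varepsilon\log n$.

Let $X$ be uniform and $\eta=\frac12+m^{1-\kappa}(g-\frac12)$, where $m=2^K$. Then $f^*=g$, and

$$e(T):=R(T)-R^*=m^{1-\kappa}\lambda\{T\ne g\}.$$

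The one-leaf tree $T_0$ with label $0$ has $e(T_0)=\mu$.

*The conditions hold.* Conditions 0A and 0S are clear. Consider a dyadic resolution $r$ in the plane. If $r\le m$, then $\partial G$ lies in $r$ closed diagonal squares of side $1/r$, each meeting at most nine cells. If $r>m$, it lies in $4m$ axis-parallel segments, each meeting at most $2r/m$ cells. This gives 1B and 1S with $c_1=9$.

For $r\ge m$, the classifier $g$ is itself a tree in $\mathcal T_r$. For $r<m$ there are no small leaves, so by (6), applied to each slice, $T_0$ is a best approximation to $g$ in $\mathcal T_r$. It satisfies $e(T_0)=P_X(T_0\ne g)^\kappa\le r^{-\kappa}$. This gives 2S and both forms of 2B.

*Part of the penalty is left over.* Let $n\ge2^{10}$, so that $b_A\le1.1\,s_A$ for all $A$. Work on the event $\Omega$ from the proof of Theorem 1. There every positive $\delta$ satisfies $\delta^2\le2b_A(s_A+\delta)$, so

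$$\delta\le b_A+\sqrt{b_A^2+2b_As_A}\le(\sqrt{1.1}+\sqrt{3.1})\sqrt{b_As_A}\le0.995\,\phi_A.$$

Adding over the two labels gives $\lambda(A)=p_A\le s_A+2\phi_A\le7s_A$, and hence $\phi_A\ge\sqrt{\varepsilon\lambda(A)}$. Therefore

$$R(\hat T_n)+\frac{\sqrt\varepsilon}{200}W(\hat T_n)\le\hat R_n(\hat T_n)+\Phi_n(\hat T_n)\le\hat R_n(T_0)+\Phi_n(T_0). \tag{7}$$

*Conclusion.* By the choice of $K$ and Lemma 1,

$$\frac{\sqrt\varepsilon}{200}W(\hat T_n)\ge\frac{2\mu}{K}W(\hat T_n)\ge2\mu-2e(\hat T_n).$$

Insert this in (7). Since $R^*+2\mu\le2$, every sample satisfies

$$R^*+2\mu\le e(\hat T_n)+\hat R_n(T_0)+\Phi_n(T_0)+2\,\mathbb I_{\Omega^c}.$$

Finally, $\mathbb E\hat R_n(T_0)=R^*+\mu$ and $\Phi_n(T_0)\le4\sqrt\varepsilon$. So for large $n$,

$$\mathbb E\,e(\hat T_n)\ge\mu-4\sqrt\varepsilon-4/n\gtrsim\sqrt\varepsilon\,\log n.\qquad∎$$

## 6 Conclusion

Above effective dimension two, the adaptive rates of Scott and Nowak follow, for their classifier and under their assumptions, from one lower tail bound, one expectation, and the sum $\sum_k2^{k(D-2)/2}$. The finest scale dominates this sum when $D>2$. At $D=2$ all scales contribute equally, and Theorem 4 shows that the resulting logarithm cannot be removed for this classifier. Optimality up to logarithmic factors is unaffected in that case, but the power of the logarithm is $3/2$ instead of $1/2$.
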